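\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calQ}{{\mathcal Q}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\Prob}{{\rm Prob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vq}{{\mathbf q}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\bbe}{{\boldsymbol\beta}}
\newcommand{\bet}{{\boldsymbol\eta}}

\newtheorem{theorem}{Theorem}[section]
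\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Fusion Frame Phase Retrieval with Linearly Many Projections:\\ All Ranks, All Signals, and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fusion frame phase retrieval asks for a signal in $\C^d$ to be recovered from the norms of its projections onto $N$ subspaces. For i.i.d.\ Haar projections of rank $r\le d/2$, Liu, Gao and Wang proved that gradient descent on the least squares loss, with a two-stage initialization, recovers a fixed signal from $O(r^2d\log^2d)$ measurements. We show that $N\ge Cd$ measurements suffice, with an absolute constant $C$, for every rank $1\le r<d$ and for all signals simultaneously. The loss and the gradient iteration are unchanged, and larger steps are allowed. Moreover, if $N\ge Cd\,(1+\frac{\log d}{d-r})$, which is $O(d)$ for every $r\le d-\log d$, then no initialization is needed. For all signals at once, every critical point of the loss is a solution or a strict saddle, and gradient descent converges to the signal from almost every starting point, eventually at a linear rate. For $r=d-1$ we show that the logarithm in this second result cannot be removed.
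\end{abstract}

\section{Introduction}

Detectors in crystallography and optics record intensities and lose phases. Phase retrieval is the task of rebuilding a signal from such data. In finite dimensions, one is given $\mathbf f_1,\ldots,\mathbf f_N\in\C^d$ and seeks $\vx\in\C^d$, up to a global phase, from the numbers $|\langle\vx,\mathbf f_j\rangle|$.

Most of the theory concerns Gaussian vectors $\mathbf f_j$. The convex program PhaseLift then needs only $O(d)$ measurements \citep{CL}, but it works with $d\times d$ matrices. Among non-convex methods, Wirtinger Flow \citep{CLS} runs gradient descent on the quartic least squares loss from a spectral initializer and uses $O(d\log d)$ measurements. Truncating the gradient brings this down to $O(d)$ \citep{CC}.

A second line of work removes the initializer by showing that the loss has no spurious local minima. For the quartic loss and a fixed signal, \citet{SQW} proved this with $O(d\log^3d)$ Gaussian measurements, and \citet{CHLW23} and \citet{McRa} with $O(d\log d)$. The order $O(d)$ has been reached by changing the loss \citep{CHLW22}, or by replacing the unknown vector with a matrix of about $\log d$ columns \citep{McRa}. The latter paper lists the optimal order for the unmodified problem as open. One obstacle is that local convexity fails when $N=o(d\log d)$ \citep{LWW}. Landscapes for low-rank recovery from rank-one measurements are studied further by \citet{McRb}.

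When the vectors $\mathbf f_j$ are replaced by subspaces, one obtains phase retrieval by projections \citep{CCPW,Edidin}. We study its random version, in the form posed by \citet{LGW}.

\medskip
\noindent{\bf The Fusion Frame Phase Retrieval Problem.}~~{\em Draw $N$ independent Haar-distributed orthogonal projections $A_j$ of rank $r$ in $\C^d$. Find an algorithm that recovers every $\vx\in\C^d$, up to a global phase, from $y_j=\vx^*A_j\vx$, with $N$ as small as possible.}
\medskip

Two earlier results are closest to ours. \citet{BE} recover all signals from $O(d)$ random projections by semidefinite programming, with constants that may depend on the rank. \citet[Theorem 2.6]{LGW} prove, for a fixed signal, that gradient descent with a two-stage initialization converges linearly when
\begin{equation}\label{eq:old}
N\gtrsim\frac{d^2}{d-r}\left(\frac{(r+1)(d-1)}{d-r}\right)^2\log^2d .
\end{equation}
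This is of order $d\log^2d$ for bounded $r$, of order $d^3\log^2d$ for $r=d/2$, and of order $d^6\log^2d$ for $r=d-1$. Our contributions are the following.

\noindent\textbf{We obtain the optimal order of measurements for every rank and all signals.} With a different initializer, the same gradient iteration converges linearly once $N\ge Cd$, where $C$ does not depend on $r$. One draw of the projections serves all signals (Theorem~\ref{th:overall}(1)). The order is optimal: nonzero signals modulo phase form a manifold of dimension $2d-1$, so invariance of domain forces $N\ge2d-1$.

\noindent\textbf{We remove the initialization.} If $N\ge Cd(1+\frac{\log d}{d-r})$, the unmodified loss has a quantitative strict saddle property for all signals simultaneously (Theorem~\ref{th:landscape}). Gradient descent then succeeds from almost every starting point (Theorem~\ref{th:overall}(2)). This sample size is of optimal order for $r\le d-\log d$, and also for $r=d-1$ (Theorem~\ref{th:hyper}).

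The landscape theorem is the main part of the work. With $O(d)$ measurements the loss need not be close to its mean, because a few projections that are aligned with the signal or with the current point can dominate it. We do not try to bound these terms. We show that their subspaces are nearly orthogonal, and we construct test directions along which these measurements and the Euclidean norm are all nearly stationary.

Several ingredients are borrowed. The moment formulas come from \citet{LGW}. Analyzing a factored loss through its error direction is standard \citep{GJZ,McRa}. Our test directions are built from phase rotations, in the spirit of those used for phase synchronization by \citet{Boumal}. The initializer is a variant of singular value projection \citep{JMD} with truncated residuals, related to the methods of \citet{CC} and \citet{FS}.

Section~\ref{sec:conv} states the results. Section~\ref{sec:curv} derives curvature and smoothness estimates from four concentration inequalities, and Section~\ref{sec:proofs} deduces the theorems. The concentration inequalities are proved in Section~\ref{sec:conc}. The appendix lists the standard tools that we use.

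\section{Convergence Analysis}\label{sec:conv}

Fix $1\le r<d$, and let $A_j$ and $y_j$ be as above. Set
\[
\zeta=\frac{r(d-r)}{d(d^2-1)},\qquad\varepsilon_*=\frac{\sqrt\zeta}2 .
\]
The loss and its Wirtinger gradient are
\[
E(\vz)=\frac1{2N}\sum_{j=1}^N(\vz^*A_j\vz-y_j)^2,\qquad
\nabla E(\vz)=\frac1N\sum_{j=1}^N(\vz^*A_j\vz-y_j)A_j\vz .
\]
The gradient of $E$ as a function on $\R^{2d}$ is $2\nabla E$. We write $E''(\vz;\vh)$ for the second derivative at $0$ of the real function $s\mapsto E(\vz+s\vh)$. Gradient descent is the iteration
\begin{equation}\label{eq:gd}
\vz_{k+1}=\vz_k-\xi\nabla E(\vz_k).
\end{equation}
In all statements, $C_0$ is a sufficiently large absolute constant.

\begin{definition}
Put $\dist(\vz,\vx)=\min_{\theta\in\R}\|\vz-e^{i\theta}\vx\|$ and $\calS(\vx,\varepsilon)=\{\vz:\dist(\vz,\vx)\le\varepsilon\|\vx\|\}$.
\end{definition}

\begin{theorem}[Local linear convergence]\label{th:local}
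If $N\ge C_0d$, the following holds with probability at least $1-e^{-10d}$. For every $\vx\ne0$, every $\vz_0\in\calS(\vx,\varepsilon_*)$ and every $0<\xi\le d/(8r\|\vx\|^2)$, the iterates \eqref{eq:gd} satisfy, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\dist^2(\vz_{k+1},\vx)\le\Big(1-\frac{\xi\zeta}4\|\vx\|^2\Big)\dist^2(\vz_k,\vx).
\end{equation}
\end{theorem}
\begin{proof}See Subsection~\ref{ss:local}.\end{proof}

The radius $\varepsilon_*$ is smaller than the one in \citet{LGW}. We give two ways of reaching this smaller ball.

\subsection{Clipped Spectral Initialization}

Let $K=(N/d)^{1/4}$, and let $\psi(s)=\max\{-K,\min\{s,K\}\}$ be clipping at level $K$. Algorithm~\ref{alg:init} centers and clips the residuals before each spectral step.

\begin{algorithm}[ht]
\caption{Clipped spectral initialization}\label{alg:init}
\begin{algorithmic}[1]
\Require The data $(A_j,y_j)_{j=1}^N$ and a number of rounds $B$.
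\State Set $\rho^2=\frac d{rN}\sum_jy_j$ and $\widetilde\vz_0=0$.
\For{$\ell=0,\ldots,B-1$}
\State Set $s_\ell=2^{1-\ell}\rho^2$, $f_j=y_j-\widetilde\vz_\ell^*A_j\widetilde\vz_\ell$, $\bar f=\frac1N\sum_jf_j$, and
\[
Y_\ell=\widetilde\vz_\ell\widetilde\vz_\ell^*+\frac{\bar f}rI+\frac{s_\ell}{N\sqrt\zeta}\sum_{j=1}^N\psi\Big(\frac{f_j-\bar f}{s_\ell\sqrt\zeta}\Big)\Big(A_j-\frac rdI\Big).
\]
\State Let $\widetilde\vz_{\ell+1}$ be a leading eigenvector of $Y_\ell$, scaled to squared norm $\max\{\lambda_{\max}(Y_\ell),0\}$.
\EndFor
\State \Return $\widetilde\vz_B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Initialization]\label{th:init}
If $N\ge C_0d$, then with probability at least $1-e^{-10d}$ we have $\dist(\widetilde\vz_B,\vx)\le2^{2-B}\|\vx\|$ for every $\vx\ne0$ and every $B\ge0$. In particular, $\widetilde\vz_B\in\calS(\vx,\varepsilon_*)$ for $B=\lceil\log_2(12d)\rceil$.
\end{theorem}
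\begin{proof}See Subsection~\ref{ss:init}.\end{proof}

\subsection{Global Landscape and Overall Convergence}

\begin{theorem}[Global landscape]\label{th:landscape}
Suppose that
\begin{equation}\label{eq:N}
N\ge C_0\,d\Big(1+\frac{\log d}{d-r}\Big).
\end{equation}
With probability at least $1-d^{-10}$, every pair $\vx,\vz\in\C^d$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\|\nabla E(\vz)\|\ge\frac\zeta{30}(\|\vx\|^2+\|\vz\|^2)\dist(\vz,\vx)$;
\item[(b)] $E''(\vz;\vh)<-\frac\zeta{30}(\|\vx\|^2+\|\vz\|^2)$ for some unit vector $\vh$.
\end{enumerate}
In particular, for every $\vx$, the only local minimizers of $E$ are the points $e^{i\theta}\vx$.
\end{theorem}
\begin{proof}See Subsection~\ref{ss:landscape}.\end{proof}

These three theorems lead to the main result.

\begin{theorem}[Overall convergence]\label{th:overall}
Let $1\le r<d$.
\begin{enumerate}
\item[(1)] If $N\ge C_0d$, the following holds with probability at least $1-e^{-10d}$. For every $\vx\ne0$ and every $0<\xi\le d/(8r\|\vx\|^2)$, gradient descent started at $\vz_0=\widetilde\vz_B$, with $B=\lceil\log_2(12d)\rceil$, satisfies \eqref{eq:rate} for all $k\ge0$.
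\item[(2)] If $N$ satisfies \eqref{eq:N}, the following holds with probability at least $1-d^{-10}$. Let $\vx\ne0$, $R\ge\|\vx\|$ and $0<\xi\le\sqrt{d/r}/(200R^2)$ be arbitrary. For Lebesgue-almost every $\vz_0$ with $\|\vz_0\|\le R$, gradient descent converges to a point $e^{i\theta}\vx$, and \eqref{eq:rate} holds for all sufficiently large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Subsection~\ref{ss:overall}.\end{proof}

The steps allowed by \citet{LGW} are at most $1/(135(r+1)\|\vx\|^2)$. For $r\le d/2$, their bound on the number of gradient steps needed for relative accuracy $\epsilon$ is of order $d^2\log(1/\epsilon)$, while part (1) gives $O(d\log(1/\epsilon))$. Part (2) does not bound the time at which the linear rate begins.

The logarithm in \eqref{eq:N} matters only when $d-r$ is small compared with $\log d$. For hyperplanes it is necessary. We do not determine the exact order for $2\le d-r\ll\log d$.

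\begin{theorem}[Spurious minima for hyperplanes]\label{th:hyper}
There are absolute constants $c,C>0$ with the following property. If $r=d-1$ and $C_0d\le N\le cd\log d$, then with probability at least $1-C/d$ there is a unit signal $\vx$ for which $E$ has a local minimizer that is not global. For this signal, the iteration in Theorem~\ref{th:overall}(2) with $R=2$ fails from a nonempty open set of starting points.
\end{theorem}
\begin{proof}See Subsection~\ref{ss:hyper}.\end{proof}

\section{Curvature Conditions and Smoothness Conditions}\label{sec:curv}

From now on $\delta\in(0,1/10]$ is a small number. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants that do \emph{not} depend on $\delta$. We will require finitely many times that $C\delta$ be small. This fixes $\delta$ as an absolute constant, and $C_0$ is chosen afterwards. For Hermitian matrices, $\langle X,Y\rangle=\tr(XY)$.

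Let $m=\min\{r,d-r\}$. Put $P_j=A_j$ if $r\le d/2$, and $P_j=I-A_j$ otherwise. Then $P_j=V_jV_j^*$, where the $V_j$ are independent Haar-distributed $d\times m$ matrices with orthonormal columns. For an index set $T$, let $V_T=[V_j]_{j\in T}$. Define
\[
W_j=\frac{P_j-\frac mdI}{\sqrt\zeta},\qquad\overline W=\frac1N\sum_jW_j,\qquad\kappa=\pm\frac r{d\sqrt\zeta},
\]
with the plus sign exactly when $r\le d/2$. With the same sign,
\begin{equation}\label{eq:basic}
A_j=\pm\sqrt\zeta\,(W_j+\kappa I),\qquad
\overline A:=\frac1N\sum_jA_j=\frac rd\Big(I+\frac{\overline W}\kappa\Big),\qquad
\frac m{2d^2}\le\zeta\le\frac m{d^2},\qquad1\le\kappa^2\le\frac{rd}{d-r}.
\end{equation}
We use the parameters
\begin{equation}\label{eq:param}
\tau^2=\delta^2N\zeta,\qquad a=\delta^2\tau^2,\qquad b=\delta^2/\kappa^2 .
\end{equation}
We take $C_0\ge2\delta^{-4}$, so that $m/d\le a\le\tau^2$ and $d\le\delta^2N$.

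Let $\calX$ be the set of Hermitian matrices $X$ of rank at most two with $\|X\|_F\le1$. Note that $|\langle Y,X\rangle|\le\sqrt2\|Y\|$ for $X\in\calX$. Define
\[
\Psi(X)=\frac1N\sum_j\psi(\langle W_j,X\rangle)W_j .
\]
This section is deterministic, given the following inequalities:
\begin{align}
&\|\overline W\|\le\delta/K,\tag{C1}\label{C1}\\
&\Big\|\sum_jw_jW_j\Big\|\le\frac K2\|w\|_1+C\sqrt d\,\|w\|_2+\frac{Cd}{\sqrt m}\|w\|_\infty&&\text{for all }w\in\R^N,\tag{C2}\label{C2}\\
&\Big\|\Psi(X)-X+\frac{\tr X}dI\Big\|\le\delta&&\text{for all }X\in\calX,\tag{C3}\label{C3}\\
&\|V_T^*V_T-I\|\le\sqrt{a|T|+b}\le2\delta&&\text{whenever }1\le|T|\le3/\tau^2.\tag{C4}\label{C4}
\end{align}
They are proved in Theorems~\ref{th:conc} and~\ref{th:orth}. When a matrix $X$ is under discussion, we write
\[
g_j=\langle W_j,X\rangle,\qquad\bar g=\langle\overline W,X\rangle,\qquad e_j=g_j-\psi(g_j).
\]
Thus $e_j$ lies between $0$ and $g_j$. By \eqref{eq:basic},
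\begin{equation}\label{eq:Q}
\calQ(X):=\frac1{N\zeta}\sum_j\langle A_j,X\rangle^2=\frac1N\sum_jg_j^2-\bar g^2+(\bar g+\kappa\tr X)^2 .
\end{equation}

For given $\vx$ and $\vz$, put
\[
M=\vz\vz^*-\vx\vx^*,\qquad S=\frac1{N\zeta}\sum_j\langle A_j,M\rangle A_j,\qquad X_\vh=\vh\vz^*+\vz\vh^* .
\]
Expanding the loss gives
\begin{equation}\label{eq:derivs}
2E(\vz)=\zeta\calQ(M)=\zeta\langle S,M\rangle,\qquad\nabla E(\vz)=\zeta S\vz,\qquad E''(\vz;\vh)=\zeta\big(\calQ(X_\vh)+2\vh^*S\vh\big).
\end{equation}
Changing the phase of $\vx$ does not affect $E$, so we may always assume $p:=\vx^*\vz\ge0$. Then $\vh=\vz-\vx$ has norm $\dist(\vz,\vx)$. With $n=\|\vh\|^2$ and $\gamma=-\vx^*\vh\in\R$,
\begin{equation}\label{eq:coords}
\|\vx\|^2=p+\gamma,\qquad\|\vz\|^2=p+n-\gamma,\qquad\vz^*\vh=n-\gamma,\qquad\|M\|_F^2=2pn+\gamma^2+(n-\gamma)^2 .
\end{equation}
Since $\|\vz+\vx\|^2=4p+n$ and $M=\vh\vz^*+\vx\vh^*$, this particular $\vh$ satisfies
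\begin{equation}\label{eq:M}
X_\vh=M+\vh\vh^*,\qquad\tfrac12\|\vz+\vx\|^2\|\vh\|^2\le\|M\|_F^2\le2(\|\vx\|^2+\|\vz\|^2)\|\vh\|^2 .
\end{equation}

\subsection{Local Conditions}

\begin{lemma}[Lower isometry]\label{lem:lower}
Under \eqref{C1} and \eqref{C3}, $\calQ(X)\ge(1-2\delta)\|X\|_F^2$ for every Hermitian $X$ of rank at most two.
\end{lemma}
\begin{proof}
Let $\|X\|_F=1$. By \eqref{C3},
\[
\frac1N\sum_jg_j^2\ge\langle\Psi(X),X\rangle\ge1-\frac{(\tr X)^2}d-\sqrt2\delta .
\]
Also $(\bar g+\kappa\tr X)^2\ge\frac12(\tr X)^2-\bar g^2$ and $\bar g^2\le2\delta^2$. Since $d\ge2$, \eqref{eq:Q} gives $\calQ(X)\ge1-\sqrt2\delta-4\delta^2\ge1-2\delta$.
\end{proof}

\begin{lemma}[Local curvature and smoothness]\label{lem:local}
Assume \eqref{C1} and \eqref{C3}. Let $\vz\in\calS(\vx,\varepsilon_*)$, $\vx^*\vz\ge0$ and $\vh=\vz-\vx$. Then
\[
2\re(\vh^*\nabla E(\vz))\ge E(\vz)\ge\frac\zeta2\|\vx\|^2\|\vh\|^2,\qquad\|\nabla E(\vz)\|^2\le\frac{4r}d\|\vx\|^2E(\vz).
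\]
\end{lemma}
\begin{proof}
We have $\varepsilon_*\le1/4$, so $\|\vz+\vx\|\ge\frac74\|\vx\|$ and $\|\vz\|\le\frac54\|\vx\|$. Lemma~\ref{lem:lower} and \eqref{eq:M} give $2E(\vz)\ge\zeta\|\vx\|^2\|\vh\|^2$. Hence $\|\vh\|^2\le\varepsilon_*\|\vx\|\|\vh\|\le\frac12\sqrt{2E(\vz)}$. By \eqref{eq:M} and the Cauchy--Schwarz inequality,
\[
2\re(\vh^*\nabla E(\vz))=2E(\vz)+\frac1N\sum_j\langle A_j,M\rangle\,\vh^*A_j\vh\ge2E(\vz)-\sqrt{2E(\vz)}\,\|\vh\|^2\ge E(\vz).
\]
Finally, $\|\nabla E(\vz)\|^2\le2E(\vz)\,\vz^*\overline A\vz$ by Cauchy--Schwarz, and $\|\overline A\|\le(1+\delta)r/d$.
\end{proof}

\subsection{Global Conditions}

In this subsection we assume \eqref{C1}--\eqref{C4} and normalize $\|\vx\|^2+\|\vz\|^2=1$. In particular, $M\in\calX$. The exceptional measurements are those in the sets
\[
J=\{j:\|P_j\vz\|^2+\|P_j\vx\|^2>\tau^2\},\qquad H=\{j:\|P_j\vz\|>\tau\}\subseteq J .
\]
We have
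\begin{equation}\label{eq:count}
|J|\le2/\tau^2 .
\end{equation}
Indeed, $J$ is empty if $\tau\ge1$. If $\tau<1$ and \eqref{eq:count} fails, choose $T\subseteq J$ with $2/\tau^2<|T|\le3/\tau^2$. Then \eqref{C4} gives $2<\|V_T^*\vz\|^2+\|V_T^*\vx\|^2\le1+2\delta$, which is impossible. Thus \eqref{C4} applies to every nonempty subset of $J$.

The first lemma says that clipping has little effect on the remaining measurements.

\begin{lemma}\label{lem:excess}
Let $X\in\calX$, and suppose that $\sqrt\zeta\,|g_j|\le3\tau^2$ for all $j$ in a set $T$. Then
\[
\sum_{j\in T}e_j^2\le C\delta^2N,\qquad\Big\|\sum_{j\in T}e_jW_j\Big\|\le C\delta^2N .
\]
\end{lemma}
\begin{proof}
Let $w_j=e_j$ on $T$ and $w_j=0$ elsewhere. By \eqref{eq:basic} and \eqref{eq:param}, $dm^{-1/2}\|w\|_\infty\le3\delta^2N$. Whenever $w_j\ne0$ we have $g_j=w_j+K\operatorname{sign}w_j$. So \eqref{C2} gives
\[
K\|w\|_1+\|w\|_2^2=\Big\langle\sum_jw_jW_j,X\Big\rangle\le\frac K{\sqrt2}\|w\|_1+\frac12\|w\|_2^2+Cd+C\delta^2N .
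\]
Hence $K\|w\|_1+\|w\|_2^2\le C\delta^2N$. A second use of \eqref{C2} finishes the proof.
\end{proof}

\begin{lemma}[Separating the exceptional measurements]\label{lem:split}
Let $\Theta_0=\sqrt{1+\calQ(M)}$.
\begin{enumerate}
\item[(1)] There are real numbers $t$ and $(\nu_j)_{j\in J}$ such that $D=tI+\sum_{j\in J}\nu_jP_j$ satisfies
\[
\|S-M-D\|\le C\delta\Theta_0,\qquad\sqrt a\,\|\nu\|_2+\sqrt b\,|t|\le4\delta\Theta_0,\qquad\nu_j\le1\ \text{ for }j\in J\setminus H .
\]
\item[(2)] For every $\vh\in\C^d$,
\[
\calQ(X_\vh)\le\|X_\vh\|_F^2+C\delta\|\vh\|^2+\frac2{N\zeta}\sum_{j\in H}\langle P_j,X_\vh\rangle^2+3\kappa^2(\tr X_\vh)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $X=M$, so that $\sqrt\zeta g_j=\|P_j\vz\|^2-\|P_j\vx\|^2-\frac md\tr M$. Then $\sqrt\zeta|g_j|\le2\tau^2$ for $j\notin J$, and $\sqrt\zeta g_j\le2\tau^2$ for $j\notin H$. Define
\[
\nu_j=\frac{e_j}{N\sqrt\zeta},\qquad t=\kappa(\bar g+\kappa\tr M)-\frac{\tr M}d-\frac md\sum_{j\in J}\nu_j .
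\]
For $j\in J\setminus H$ we get $\nu_j\le2\delta^2$. Expanding $S=\frac1N\sum_j(g_j+\kappa\tr M)(W_j+\kappa I)$ gives
\[
S-M-D=\Big(\Psi(M)-M+\frac{\tr M}dI\Big)+\frac1N\sum_{j\notin J}e_jW_j+\kappa(\tr M)\overline W .
\]
By \eqref{eq:Q} and \eqref{C1},
\begin{equation}\label{eq:apriori}
\frac1N\sum_jg_j^2\le\Theta_0^2,\qquad|\bar g+\kappa\tr M|\le\Theta_0,\qquad|\kappa\tr M|\le2\Theta_0 .
\end{equation}
The bound on $S-M-D$ now follows from \eqref{C3}, Lemma~\ref{lem:excess} and \eqref{C1}. Next, $N\zeta\|\nu\|_2^2\le\Theta_0^2$, which means $\sqrt a\|\nu\|_2\le\delta^2\Theta_0$. Since $m/d\le a$ and $a|J|\le2\delta^2$,
\[
|t|\le|\kappa|\Theta_0+1+a\sqrt{|J|}\,\|\nu\|_2\le3|\kappa|\Theta_0 .
\]
Thus $\sqrt b\,|t|\le3\delta\Theta_0$.

(2) By homogeneity take $\|\vh\|=1/2$, so that $X=X_\vh\in\calX$ and $|\tr X|\le1$. Let $T=\{j:\|P_j\vh\|>\tau\}$. The proof of \eqref{eq:count} shows that $|T|\le2/\tau^2$, and then \eqref{C4} gives $\sum_{j\in T}\|P_j\vh\|^2\le1$. For $j\notin H$,
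\[
\sqrt\zeta\,|g_j|\le2\tau\|P_j\vh\|+\tau^2 .
\]
So Lemma~\ref{lem:excess} applies to the complement of $H\cup T$, while $\sum_{j\in T\setminus H}g_j^2\le9\tau^2/\zeta=9\delta^2N$. Therefore $\sum_{j\notin H}e_j^2\le C\delta^2N$. Moreover,
\[
\frac1N\sum_j\psi(g_j)^2\le\langle\Psi(X),X\rangle\le\|X\|_F^2+\sqrt2\delta .
\]
The triangle inequality in $\ell_2$ yields $\frac1N\sum_{j\notin H}g_j^2\le\|X\|_F^2+C\delta$.

For $j\in H$ we use $g_j^2\le\frac2\zeta\langle P_j,X\rangle^2+4m(\tr X)^2$. The columns of $V_H$ are linearly independent, so $4m|H|/N\le4d/N\le\kappa^2$. The last two terms of \eqref{eq:Q} add at most $2\delta^2+2\kappa^2(\tr X)^2$.
\end{proof}

The last two terms in part (2), and the matrix $D$ itself, can be very large. The next lemma is the key step. It pairs a vector $\vv$ with a vector $\vv'$ of nearly the same $D$-energy, in such a way that those two terms are small for both $\vv+\vv'$ and $i(\vv-\vv')$.

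\begin{lemma}[Paired directions]\label{lem:pair}
Let $D$ be as in Lemma~\ref{lem:split}. Let $\vv$ be a unit vector, and let $\Theta\ge4\Theta_0$ satisfy
\[
D\succeq-\Theta I,\qquad\|D\vz\|\le\Theta,\qquad\|D\vv\|\le\Theta .
\]
Then there is $\vv'\in\C^d$ such that
\begin{gather}
\|\vv'\|^2=1+O(\delta),\qquad(\vv')^*D\vv'=\vv^*D\vv+O(\delta\Theta),\label{eq:pair1}\\
\sum_{j\in H}\big|\vz^*P_j\vv'+\overline{\vz^*P_j\vv}\big|^2\le Ca,\qquad\big|\vz^*\vv'+\overline{\vz^*\vv}\big|^2\le Cb.\label{eq:pair2}
\end{gather}
\end{lemma}
\begin{proof}
If $H$ is empty, take $\vv'=\omega\vv$, where $|\omega|=1$ and $\omega\vz^*\vv=-\overline{\vz^*\vv}$. Otherwise set
\[
V=V_H,\qquad G=V^*V,\qquad U=VG^{-1},\qquad\sigma=\sqrt{a|H|+b}\le2\delta .
\]
Then $V^*U=I$, $\|G-I\|\le\sigma$ and $\|G^{-1}-I\|\le2\sigma$. The matrices $U$ and $V_J$ have norm at most $2$. Write $\bal=V^*\vz$ and $\bet=V^*\vv$, with blocks $\bal_j,\bet_j\in\C^m$ indexed by $j\in H$. By the definition of $H$, $\|\bal_j\|>\tau$. Let $\widehat D$ be the block diagonal matrix with blocks $(t+\nu_j)I_m$, $j\in H$.

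\smallskip\noindent\textbf{Step 1: $D$ is nearly block diagonal.} We claim that
\begin{equation}\label{eq:block}
\|U^*D-\widehat DV^*\|\le C\delta\Theta .
\end{equation}
For $j\in J$, let $\vu=V_J(V_J^*V_J)^{-1}\mathbf e$, where $\mathbf e$ is a unit vector supported in block $j$. Then $\|\vu\|^2\le2$ and $\vu^*D\vu=\nu_j+t\|\vu\|^2$. Since $D\succeq-\Theta I$, we get $\nu_j\ge-2(|t|+\Theta)$. Together with Lemma~\ref{lem:split}(1), this gives
\[
|\nu_j|\le\nu_*:=2(|t|+\Theta)\qquad(j\in J\setminus H).
\]
For $T\subseteq J\setminus H$, the matrix $V_T^*V$ is a submatrix of $V_{T\cup H}^*V_{T\cup H}-I$. Hence $\|V_T^*V\|^2\le a|T|+\sigma^2$. Apply this to the level sets $T(s)=\{j\in J\setminus H:\nu_j^2>s\}$. For every unit vector $\bbe$,
\[
\sum_{j\in J\setminus H}\nu_j^2\|V_j^*V\bbe\|^2=\int_0^{\nu_*^2}\|V_{T(s)}^*V\bbe\|^2\,ds\le a\|\nu\|_2^2+\nu_*^2\sigma^2 .
\]
Therefore $L=\sum_{j\in J\setminus H}\nu_jP_j$ satisfies $\|LU\|\le C(\sqrt a\|\nu\|_2+\nu_*\sigma)\le C(\delta\Theta+|t|\sigma)$. Since $U^*D-\widehat DV^*=t(G^{-1}-I)V^*+U^*L$, we obtain
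\begin{equation}\label{eq:block0}
\|U^*D-\widehat DV^*\|\le C(\delta\Theta+|t|\sigma).
\end{equation}

It remains to bound $|t|\sigma$. Applying \eqref{eq:block0} to $\vz$ gives $\|\widehat D\bal\|\le C(\Theta+|t|\sigma)$. Because $\|\bal_j\|>\tau$,
\[
|t|\sqrt{|H|}\le\|\nu\|_2+\Big(\sum_{j\in H}(t+\nu_j)^2\Big)^{1/2}\le\|\nu\|_2+\frac{\|\widehat D\bal\|}\tau .
\]
Multiply by $\sqrt a=\delta\tau$ and add $\sqrt b\,|t|$. This gives $|t|\sigma\le\delta\Theta+C\delta(\Theta+|t|\sigma)$. For small $\delta$ it follows that $|t|\sigma\le C\delta\Theta$, which proves \eqref{eq:block}.

We record two consequences of \eqref{eq:block}. First,
\begin{equation}\label{eq:Dhat}
\|\widehat D\bal\|+\|\widehat D\bet\|\le C\Theta .
\end{equation}
Second, whenever $V^*\vu_0=0$,
\begin{equation}\label{eq:form}
(\vu_0+U\bbe)^*D(\vu_0+U\bbe)=\vu_0^*D\vu_0+\bbe^*\widehat D\bbe+O\big(\delta\Theta(\|\vu_0\|^2+\|\bbe\|^2)\big).
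\end{equation}

\smallskip\noindent\textbf{Step 2: the error caused by non-orthogonality.} For $j\in H$ put $w_j=\|\bal_j\|+\|\bet_j\|$, and let $\varpi=\sqrt a\,\|w\|_1$. Note that $\|w\|_2\le4$. We claim that
\begin{equation}\label{eq:l1}
|\bal^*(G^{-1}-I)\bbe|\le C(\varpi+\sqrt b)\qquad\text{whenever }\|\bbe_j\|\le w_j\text{ for all }j\in H .
\end{equation}
With $F=G-I$ we have $G^{-1}-I=-F+FG^{-1}F$. Since $\|w\|_1\ge\tau|H|$, we have $a|H|\le\delta\varpi$. So the term $FG^{-1}F$ contributes at most $C\sigma^2\le C(\varpi+\sqrt b)$.

For the term $F$ we use the sorting argument of \citet{CRT}. Let $k=\lceil\|w\|_1^2/\|w\|_2^2\rceil\le2\|w\|_1^2/\|w\|_2^2$. Order $H$ by decreasing $w_j$ and cut it into consecutive sets $T_1,T_2,\ldots$ of size $k$, the last one possibly smaller. Then $\|w_{T_{l+1}}\|_2\le\|w_{T_l}\|_1/\sqrt k$, so $\sum_l\|w_{T_l}\|_2\le2\|w\|_2$. Applying \eqref{C4} to each union $T_l\cup T_{l'}$ gives
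\[
|\bal^*F\bbe|\le4\|w\|_2^2\sqrt{2ak+b}\le C(\varpi+\sqrt b).
\]
This proves \eqref{eq:l1}.

\smallskip\noindent\textbf{Step 3: construction of $\vv'$.} Write $\vv=\vv_0+U\bet$, so that $V^*\vv_0=0$. Choose unimodular numbers $\omega_0$ and $(\omega_j)_{j\in H}$ with
\[
\omega_0\,\vz^*\vv_0=-\overline{\vz^*\vv_0},\qquad\omega_j\,\bal_j^*\bet_j=-\overline{\bal_j^*\bet_j}.
\]
For a number $c\in\C$ chosen below, define
\[
\bet_j'=\omega_j\bet_j,\qquad\vq_j=\sqrt a\,w_j\frac{\bal_j}{\|\bal_j\|^2},\qquad\vv'=\omega_0\vv_0+U(\bet'+c\vq).
\]
Then $\|\vq_j\|\le\delta w_j$ and $\bal^*\vq=\varpi$. Since $\vz^*U=\bal^*G^{-1}$,
\[
\vz^*\vv'+\overline{\vz^*\vv}=\epsilon+c\,\bal^*G^{-1}\vq,\qquad\epsilon:=\bal^*(G^{-1}-I)\bet'+\overline{\bal^*(G^{-1}-I)\bet}.
\]
By \eqref{eq:l1},
\[
|\epsilon|\le C(\varpi+\sqrt b),\qquad|\bal^*G^{-1}\vq-\varpi|\le C\delta(\varpi+\sqrt b).
\]
If $\varpi\le\sqrt b$, take $c=0$. Otherwise $|\bal^*G^{-1}\vq|\ge\varpi/2$, and we take $c=-\epsilon/(\bal^*G^{-1}\vq)$. In both cases $|c|\le C$ and the second bound in \eqref{eq:pair2} holds. The first bound holds because, for $j\in H$,
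\[
\vz^*P_j\vv'+\overline{\vz^*P_j\vv}=\bal_j^*(\bet_j'+c\vq_j)+\overline{\bal_j^*\bet_j}=c\sqrt a\,w_j .
\]

Both $\|\vv'\|^2$ and $\|\vv\|^2$ equal $\|\vv_0\|^2+\|\bet\|^2+O(\delta)$. Finally, \eqref{eq:form} gives
\[
(\vv')^*D\vv'-\vv^*D\vv=\sum_{j\in H}(t+\nu_j)\big(\|\bet'_j+c\vq_j\|^2-\|\bet_j\|^2\big)+O(\delta\Theta).
\]
The absolute value of the sum is at most
\[
C\delta\sum_{j\in H}|t+\nu_j|w_j^2\le C\delta\|w\|_2\big(\|\widehat D\bal\|+\|\widehat D\bet\|\big).
\]
By \eqref{eq:Dhat}, this proves \eqref{eq:pair1}.
\end{proof}

\begin{lemma}[Global curvature condition]\label{lem:global}
Suppose that $\|S\vz\|\le1$ and that $E''(\vz;\vh)\ge-\frac\zeta{30}\|\vh\|^2$ for all $\vh$. Then
\[
S\succeq\vz\vz^*-\tfrac12\vx\vx^*-\big(\|\vz\|^2+\tfrac1{60}+C\delta\big)I .
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\max\{0,-\lambda_{\min}(D-\frac12\vx\vx^*)\}$, so that $D\succeq-\Lambda I$. By Lemma~\ref{lem:split}(1),
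\[
\Theta_0^2=1+\vz^*S\vz-\vx^*S\vx\le3+\Lambda+C\delta\Theta_0 .
\]
Hence $\Theta_0\le C(1+\Lambda)$. It is enough to prove
\begin{equation}\label{eq:Lambda}
\Lambda\le\|\vz\|^2+\tfrac1{60}+C\delta .
\end{equation}
Indeed, then $\Theta_0\le C$, and $S\succeq M+\frac12\vx\vx^*-(\Lambda+C\delta)I$.

We may assume $\Lambda>0$. Let $\vv$ be a unit eigenvector of $D-\frac12\vx\vx^*$ with eigenvalue $-\Lambda$. Then $\|D\vv\|\le\Lambda+1$ and $\|D\vz\|\le2+C\delta\Theta_0$. So Lemma~\ref{lem:pair} applies with $\Theta=C(1+\Lambda)$ and provides a vector $\vv'$.

For every $\vh$ we have $\|X_\vh\|_F^2=2\|\vz\|^2\|\vh\|^2-2|\vz^*\vh|^2+(\tr X_\vh)^2$. The hypothesis on $E''$, together with \eqref{eq:derivs} and Lemma~\ref{lem:split}, therefore gives
\begin{equation}\label{eq:test}
-\frac{\|\vh\|^2}{30}\le2\vh^*\big(D-\vx\vx^*+\|\vz\|^2I\big)\vh+C\delta\Theta\|\vh\|^2+\frac2{N\zeta}\sum_{j\in H}\langle P_j,X_\vh\rangle^2+4\kappa^2\langle I,X_\vh\rangle^2 .
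\end{equation}
Put $\vh_1=(\vv+\vv')/2$ and $\vh_2=i(\vv-\vv')/2$. For every Hermitian $Y$,
\[
\sum_{l=1}^2\vh_l^*Y\vh_l=\frac{\vv^*Y\vv+(\vv')^*Y\vv'}2,\qquad\sum_{l=1}^2\langle Y,X_{\vh_l}\rangle^2=\big|\vz^*Y\vv'+\overline{\vz^*Y\vv}\big|^2 .
\]
Add \eqref{eq:test} for $\vh_1$ and $\vh_2$. By \eqref{eq:pair2}, the last two terms contribute at most $Ca/(N\zeta)+C\kappa^2b\le C\delta^2$. Using \eqref{eq:pair1} and discarding the term $-|\vx^*\vv'|^2$, we get
\[
-\frac1{30}\le2\vv^*D\vv-|\vx^*\vv|^2+2\|\vz\|^2+C\delta(1+\Lambda)=-2\Lambda+2\|\vz\|^2+C\delta(1+\Lambda).
\]
For small $\delta$ this implies \eqref{eq:Lambda}.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

Throughout this section we work on the event \eqref{C1}--\eqref{C3}. By Theorem~\ref{th:conc}, it has probability at least $1-e^{-10d}$. For Theorems~\ref{th:landscape} and~\ref{th:overall}(2) we also assume \eqref{C4}. By Theorem~\ref{th:orth}, the total failure probability is then at most $e^{-10d}+\frac12d^{-10}\le d^{-10}$. These events do not involve the signal.

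\subsection{Proof of Theorem \ref{th:local}}\label{ss:local}
\begin{proof}
Suppose $\vz_k\in\calS(\vx,\varepsilon_*)$. Align the phase of $\vx$ with $\vz_k$ and put $\vh=\vz_k-\vx$. Lemma~\ref{lem:local} gives
\[
\|\vh-\xi\nabla E(\vz_k)\|^2\le\|\vh\|^2-\xi\Big(1-\frac{4r\xi}d\|\vx\|^2\Big)E(\vz_k)\le\Big(1-\frac{\xi\zeta}4\|\vx\|^2\Big)\|\vh\|^2 .
\]
This proves \eqref{eq:rate} and shows that $\vz_{k+1}\in\calS(\vx,\varepsilon_*)$. The theorem follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{th:init}}\label{ss:init}
\begin{proof}
By \eqref{eq:basic} and \eqref{C1}, $|\rho^2-\|\vx\|^2|\le\delta\|\vx\|^2$. We show by induction that $\|\vx\vx^*-\widetilde\vz_\ell\widetilde\vz_\ell^*\|_F\le s_\ell$. This holds for $\ell=0$.

Assume it for $\ell$, and put $X=(\vx\vx^*-\widetilde\vz_\ell\widetilde\vz_\ell^*)/s_\ell\in\calX$. Then $f_j=s_\ell\langle A_j,X\rangle$. Since $\psi$ is odd, \eqref{eq:basic} gives
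\[
\frac{Y_\ell-\vx\vx^*}{s_\ell}=\Big(\Psi(X)-X+\frac{\tr X}dI\Big)+\frac{\bar g}{\kappa d}I+\frac1N\sum_j\big(\psi(g_j-\bar g)-\psi(g_j)\big)W_j .
\]
The differences in the last sum are at most $|\bar g|\le\sqrt2\delta/K$ in absolute value. So \eqref{C2} and \eqref{C3} give $\|Y_\ell-\vx\vx^*\|\le C\delta s_\ell$. By Weyl's inequality, $\|Y_\ell-\widetilde\vz_{\ell+1}\widetilde\vz_{\ell+1}^*\|\le\|Y_\ell-\vx\vx^*\|$. Hence, for small $\delta$,
\[
\|\vx\vx^*-\widetilde\vz_{\ell+1}\widetilde\vz_{\ell+1}^*\|_F\le2\sqrt2\,\|Y_\ell-\vx\vx^*\|\le s_{\ell+1}.
\]
By \eqref{eq:M}, $\dist(\widetilde\vz_B,\vx)\le\sqrt2s_B/\|\vx\|\le2^{2-B}\|\vx\|$. The last assertion follows from $\varepsilon_*\ge1/(3d)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:landscape}}\label{ss:landscape}
\begin{proof}
The case $\vx=\vz=0$ is trivial. By homogeneity, assume $\|\vx\|^2+\|\vz\|^2=1$ and $\vx^*\vz\ge0$. Put $\vh=\vz-\vx$, so that $\|\vh\|\le1$. Suppose that (b) fails. We must show $\|S\vz\|\ge\|\vh\|/30$, so we may assume $\|S\vz\|\le1$.

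By \eqref{eq:M} and Lemmas~\ref{lem:lower} and~\ref{lem:global},
\begin{align*}
2\re(\vh^*S\vz)&=\calQ(M)+\vh^*S\vh\\
&\ge\Big[\|M\|_F^2+|\vz^*\vh|^2-\tfrac12|\vx^*\vh|^2-\|\vz\|^2\|\vh\|^2\Big]-\big(\tfrac1{60}+C\delta\big)\|\vh\|^2 .
\end{align*}
In the notation of \eqref{eq:coords} we have $2p+n=1$, and the bracket equals
\[
pn+n^2-3n\gamma+\frac52\gamma^2=\frac{(2p+n)n}{10}+\frac{4pn}5+\frac{(3n-5\gamma)^2}{10}\ge\frac{\|\vh\|^2}{10}.
\]
Thus $2\|S\vz\|\|\vh\|\ge(\frac1{12}-C\delta)\|\vh\|^2\ge\frac1{15}\|\vh\|^2$, which gives (a).
\end{proof}

\subsection{Proof of Theorem \ref{th:overall}}\label{ss:overall}
\begin{proof}
Part (1) follows from Theorems~\ref{th:local} and~\ref{th:init}, which hold on the same event. We prove part (2).

\smallskip\noindent\textbf{The iterates converge.} Let $\beta=r/d$, so that $\frac\beta2I\preceq\overline A\preceq2\beta I$. For all $\vz$ we have $|\vz^*A_j\vz-y_j|\le\max\{\|\vz\|^2,\|\vx\|^2\}$. Hence $\|\vz_0\|\le R$ implies
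\[
2E(\vz_0)\le R^2(\vz_0^*\overline A\vz_0+\vx^*\overline A\vx)\le4\beta R^4 .
\]
Let $\Omega=\{\vz:E(\vz)\le2\beta R^4\}$. On $\Omega$ we have $\vz^*\overline A\vz\le\vx^*\overline A\vx+\sqrt{2E(\vz)}\le4\sqrt\beta R^2$, and so $\|\vz\|^2\le R_1^2:=8R^2/\sqrt\beta$. For $\|\vz\|\le2R_1$,
\[
\tfrac12|E''(\vz;\vh)|\le3(2R_1)^2\,\vh^*\overline A\vh\le L_1\|\vh\|^2,\qquad L_1:=192\sqrt\beta R^2 .
\]
So $\nabla E$ is $L_1$-Lipschitz on this ball, and $\xi L_1<1$. Since $\nabla E(0)=0$, a step from $\vz\in\Omega$ has length at most $R_1$ and stays in the ball. Taylor's formula gives
\begin{equation}\label{eq:descent}
E(\vz-s\nabla E(\vz))\le E(\vz)-s\|\nabla E(\vz)\|^2\qquad(\vz\in\Omega,\ 0\le s\le\xi).
\end{equation}
Thus the iterates remain in the compact set $\Omega$. By Lemma~\ref{lem:AMA} they converge, and the limit is a critical point.

\smallskip\noindent\textbf{The limit is almost always a solution.} We follow the argument of \citet{Lee}. Regard $\Phi(\vz)=\vz-\xi\nabla E(\vz)$ as a polynomial map of $\R^{2d}$. Its derivative is invertible on $\Omega$, because $\xi L_1<1$. So its Jacobian determinant vanishes only on a null set, and preimages of null sets under $\Phi$ are null.

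Consider a critical point in $\Omega$ that is not of the form $e^{i\theta}\vx$. By Theorem~\ref{th:landscape}, the derivative of $\Phi$ there has an eigenvalue larger than one. Lemma~\ref{lem:shub} gives a neighborhood of this point such that the points whose orbits never leave it form a null set. Countably many such neighborhoods cover all these critical points. An orbit that converges to one of these points eventually lies in one of the corresponding null sets. Hence the starting points of such orbits form a null set.

Every other orbit converges to some $e^{i\theta}\vx$, and so enters $\calS(\vx,\varepsilon_*)$. From then on Theorem~\ref{th:local} applies, since $\xi\le d/(8r\|\vx\|^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:hyper}}\label{ss:hyper}
\begin{proof}
We may assume that $d$ is large. Here $P_j=\va_j\va_j^*$, with independent uniform unit vectors $\va_j$. The variables $|\va_1^*\va_j|^2$, $j\ge2$, are independent, and each exceeds $s$ with probability $(1-s)^{d-1}$. For $s=\log d/(2d)$ this probability is at least $\frac12d^{-1/2}$. So with probability at least $1-C/d$, some $j\ge2$ satisfies
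\begin{equation}\label{eq:close}
\frac{\log d}{2d}\le|\va_1^*\va_j|^2\le\frac12 .
\end{equation}

For any $j\ge2$, choose the phase of $\va_j$ so that $\alpha=\va_1^*\va_j\ge0$. Let $\vu$ and $\vv$ be the normalizations of $\va_1+\va_j$ and $\va_1-\va_j$. They are orthonormal, and
\begin{equation}\label{eq:two}
P_1+P_j=(1+\alpha)\vu\vu^*+(1-\alpha)\vv\vv^*,\qquad P_1-P_j=\sqrt{1-\alpha^2}\,(\vu\vv^*+\vv\vu^*).
\end{equation}
Put
\[
\vx=\sqrt{0.99}\,\vv+0.1\,i\,\vu,\qquad\vx'=\sqrt{0.99}\,\vv-0.1\,i\,\vu,\qquad M'=\vx'(\vx')^*-\vx\vx^* .
\]
Then $M'$ is orthogonal to $I$, $P_1$ and $P_j$, and $\|M'\|_F^2\le0.08$. Hence $\calQ(M')=\frac1N\sum_{l\ne1,j}\langle W_l,M'\rangle^2$. Given $\va_1$ and $\va_j$, the summands are independent. By Lemma~\ref{lem:moments} they have mean $\|M'\|_F^2$ and bounded fourth moments. Markov's inequality for the fourth central moment of the sum gives $\Prob(\calQ(M')>0.16)\le C/N^2$. After a union bound over $j$, we may fix an index $j$ for which both \eqref{eq:close} and $\calQ(M')\le0.16$ hold.

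Take the corresponding $\vx$ as the signal, and define
\[
\chi(\vz)=\im\big(\vu^*\vz\,\overline{\vv^*\vz}\big),\qquad\Omega'=\{\vz:\calQ(\vz\vz^*-\vx\vx^*)\le1/5\}.
\]
Then $\chi(\vx')<0<\chi(e^{i\theta}\vx)$. We claim that $\chi$ has no zero in $\Omega'$.

Let $\vz\in\Omega'$. Lemma~\ref{lem:lower} gives $\|M\|_F\le1/2$, so $|\vv^*\vz|^2\ge0.49$. Since $|\kappa|\ge d-1$, \eqref{eq:Q} and \eqref{C1} give $|\tr M|\le C/d$. Also $|\langle A_l,M\rangle|\le\sqrt{N\zeta}\le\eta:=\sqrt N/d$ for every $l$, and $\eta\le1$ for large $d$. Therefore
\[
|\tr M|+|\langle P_1,M\rangle|+|\langle P_j,M\rangle|\le C\eta .
\]
The second identity in \eqref{eq:two} now gives $|\re(\vu^*\vz\,\overline{\vv^*\vz})|\le C\eta$. If $\chi(\vz)=0$, it follows that $|\vu^*\vz|\le C\eta$. The first identity in \eqref{eq:two} then gives
\[
\vz^*(P_1+P_j)\vz\le(1-\alpha)\|\vz\|^2+2\alpha|\vu^*\vz|^2\le1-\alpha+C\eta,\qquad\vx^*(P_1+P_j)\vx=1-\alpha+\frac\alpha{50}.
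\]
So $\alpha\le C\eta$. By \eqref{eq:close} this means $d\log d\le CN$, which is false if $c$ is small. The claim is proved.

The set $\Omega'\cap\{\chi<0\}$ is therefore compact, and it contains $\vx'$. A minimizer of $E$ over this set has $\calQ(M)\le0.16$, so it is an interior point. It is thus a local minimizer of $E$. It is not of the form $e^{i\theta}\vx$, so its loss is positive by Lemma~\ref{lem:lower}.

Finally, \eqref{eq:descent} uses only \eqref{C1}. It shows that an orbit started near $\vx'$ stays in $\Omega'$, together with the segments joining consecutive iterates. Hence $\chi$ stays negative along the orbit, and the orbit cannot converge to a solution.
\end{proof}

\section{Concentration Inequalities}\label{sec:conc}

It remains to prove \eqref{C1}--\eqref{C4}. If $\Gamma_k$ has the gamma distribution with shape $k$ and scale one, then
\begin{equation}\label{eq:gamma}
\E e^{s(\Gamma_k-k)}=e^{-ks}(1-s)^{-k}\le e^{ks^2}\qquad(|s|\le1/2).
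\end{equation}

\begin{lemma}[Moments and tails]\label{lem:moments}
We have $\E W_j=0$, and $\E[\langle W_j,X\rangle W_j]=X-\frac{\tr X}dI$ for every Hermitian $X$. For a unit vector $\vu$ and $s>0$,
\[
\Prob(|\vu^*W_j\vu|>s)\le2e^{-\phi(s)/8},\qquad\phi(s):=\min\{s^2,\sqrt m\,|s|\}.
\]
In particular, $\vu^*W_j\vu$ and $\langle W_j,X\rangle$, for $X\in\calX$, have sub-exponential norm at most $C$.
\end{lemma}
\begin{proof}
By \citet[Lemma 6.3]{LGW}, $\E A_j=\frac rdI$ and $\E[(\vu^*A_j\vu)A_j]=\mu I+\zeta\vu\vu^*$, where $\mu=r^2/d^2-\zeta/d$. Centering and linearity give the two expectations.

The variable $Y=\vu^*P_j\vu$ has distribution $\operatorname{Beta}(m,d-m)$. Write $Y=\Gamma_m/(\Gamma_m+\Gamma'_{d-m})$ with independent gamma variables. The ratio is independent of the denominator, so $dY=\E[\Gamma_m\mid Y]$. Jensen's inequality, \eqref{eq:gamma} and $d^2\zeta\ge m/2$ give
\[
\E\exp(\theta\,\vu^*W_j\vu)\le e^{2\theta^2}\qquad\text{for }|\theta|\le\sqrt{m/8}.
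\]
Chernoff's bound with $|\theta|=\min\{s/4,\sqrt{m/8}\}$ gives the tail estimate. The statement about $X\in\calX$ follows from the spectral decomposition of $X$.
\end{proof}

\begin{theorem}\label{th:conc}
For every $\delta\in(0,1/10]$ there is $C_\delta$ such that, if $N\ge C_\delta d$, then \eqref{C1}--\eqref{C3} hold with probability at least $1-e^{-10d}$. The constant $C$ in \eqref{C2} does not depend on $\delta$.
\end{theorem}
\begin{proof}
Recall that $N/d=K^4$, so $K$ is as large as we wish. Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\C^d$ with at most $9^{2d}$ points. In each of the three parts, the absolute constants are chosen so that the failure probability is at most $\frac13e^{-10d}$.

\smallskip\noindent\textbf{Proof of \eqref{C1}.} Lemmas~\ref{lem:moments}, \ref{lem:net} and~\ref{lem:bern} give $\|\overline W\|\le C\sqrt{d/N}=CK^{-2}\le\delta/K$.

\smallskip\noindent\textbf{Proof of \eqref{C2}.} Fix $\vu\in\mathcal N$. Put $g_j=\vu^*W_j\vu$ and $Z_j=\phi(g_j)\mathbf 1_{\{|g_j|>K/4\}}$. Lemma~\ref{lem:moments} gives $\E e^{\phi(g_j)/16}\le3$ and $\Prob(|g_j|>K/4)\le2e^{-K/32}$. By Cauchy--Schwarz,
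\[
\E e^{Z_j/32}\le1+\sqrt6\,e^{-K/64}\le1+d/N .
\]
So $\E\exp(\sum_jZ_j/32)\le e^d$. By Markov's inequality and a union bound, $\sum_jZ_j\le Cd$ for all $\vu\in\mathcal N$.

On this event, split the indices with $|g_j|>K/4$ according to whether $|g_j|\le\sqrt m$ or $|g_j|>\sqrt m$. On the first group $\sum g_j^2\le Cd$. On the second group $\sum|g_j|\le Cd/\sqrt m$. Hence, for every $w\in\R^N$,
\[
\Big|\sum_jw_jg_j\Big|\le\frac K4\|w\|_1+C\sqrt d\,\|w\|_2+\frac{Cd}{\sqrt m}\|w\|_\infty .
\]
Lemma~\ref{lem:net} now gives \eqref{C2}.

\smallskip\noindent\textbf{Proof of \eqref{C3}.} Since $|s-\psi(s)|\le s^2/K$, Lemma~\ref{lem:moments} gives, for $X\in\calX$,
\[
\Big\|\E\Psi(X)-X+\frac{\tr X}dI\Big\|\le\frac1K\sup_{\|\vu\|=1}\E\big[\langle W_1,X\rangle^2|\vu^*W_1\vu|\big]\le\frac CK .
\]
By discretizing two eigenvalues and two eigenvectors, we obtain a $(d/N)$-net $\calX_0\subseteq\calX$ in the Frobenius norm with at most $(CN/d)^{4d+2}$ points. Each variable $\psi(\langle W_j,X\rangle)\vu^*W_j\vu$ has sub-exponential norm at most $CK$. Lemma~\ref{lem:bern} and a union bound over $\calX_0\times\mathcal N$ give
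\[
\max_{X\in\calX_0}\|\Psi(X)-\E\Psi(X)\|\le CK\sqrt{\frac dN\log\frac Nd}\le\frac{C\sqrt{\log K}}K .
\]

Now let $X\in\calX$, and let $X'$ be a nearest point of $\calX_0$. The matrix $X-X'$ has nuclear norm at most $2d/N$. Applying \eqref{C2} to a vector of signs gives $\sum_j|\langle W_j,X-X'\rangle|\le CKd$. So the numbers $w_j=\psi(\langle W_j,X\rangle)-\psi(\langle W_j,X'\rangle)$ satisfy
\[
\|w\|_1\le CKd,\qquad\|w\|_\infty\le2K,\qquad\|w\|_2\le CK\sqrt d .
\]
By \eqref{C2} again, $\|\Psi(X)-\Psi(X')\|\le CK^2d/N=CK^{-2}$. The traceless parts of $X$ and $X'$ differ by at most $K^{-4}$. For large $K$, the sum of all these errors is at most $\delta$.
\end{proof}

\begin{theorem}[Near orthogonality]\label{th:orth}
For every $\delta\in(0,1/10]$ there is $C_\delta$ such that, if $N\ge C_\delta d(1+\frac{\log d}{d-r})$, then \eqref{C4} holds with probability at least $1-\frac12d^{-10}$.
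\end{theorem}
\begin{proof}
Fix a set $T$ of size $k\le3/\tau^2$, and let $u=\sqrt{ak+b}$. Then $u\le2\delta$ by \eqref{eq:param}. Fix a unit vector $\bbe=(\bbe_j)_{j\in T}$ and put $c_j=\|\bbe_j\|$. The variable $Z=\|V_T\bbe\|^2-1$ can be realized as
\[
Z=\sum_{j\ne l}c_jc_l\frac{\vg_j^*\vg_l}{\|\vg_j\|\|\vg_l\|},
\]
where the $\vg_j$ are independent standard complex Gaussian vectors in $\C^d$.

Let $Z'=\sum_{j\ne l}c_jc_l\,\vg_j^*\vg_l$. Its conditional expectation, given the directions of the $\vg_j$, is $(\E\|\vg_1\|)^2Z$. H\"older's inequality gives $(\E\|\vg_1\|)^2\ge d^3/\E\|\vg_1\|^4\ge d/2$. The matrix $(c_jc_l\mathbf 1_{j\ne l})$ has eigenvalues $\lambda_l$ with $\sum\lambda_l=0$ and $\sum\lambda_l^2\le1$. So $Z'$ is distributed as $\sum_l\lambda_l(\Gamma_d^{(l)}-d)$, with independent gamma variables. By \eqref{eq:gamma}, $\E e^{sZ'}\le e^{ds^2}$ for $|s|\le1/2$. Jensen's inequality and Chernoff's bound with $|s|=u/8$ give
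\[
\Prob(|Z|>u/2)\le2e^{-du^2/64}.
\]

Apply Lemma~\ref{lem:net} in $\C^{km}$ and sum over $T$. With $q=81^me^{-da/64}$ and $y=db/64$, the probability that \eqref{C4} fails is at most
\begin{equation}\label{eq:fail}
2e^{-y}\sum_{k\ge1}\binom Nkq^k\le2Nq\,e^{Nq-y}.
\end{equation}
Put $n=mN/d$ and $c_\delta=\delta^4/512$. By \eqref{eq:basic}, $da/64\ge4c_\delta n$. So for large $C_\delta$ we have $q\le e^{-2c_\delta n}$, and thus $Nq\le\frac dm\,ne^{-2c_\delta n}$.

\smallskip\noindent\textbf{Case 1: $r>d/2$.} Here $m=d-r$, so $n\ge C_\delta(1+\log d)$. For large $C_\delta$ this gives $Nq\le d^{-10}/12$. Then \eqref{eq:fail} is at most $\frac12d^{-10}$.

\smallskip\noindent\textbf{Case 2: $r\le d/2$.} Here $\kappa^2\le2m$, so $y\ge\delta^2d/(128m)$. Since $n\ge C_\delta$, we get $Nq\le\frac y2e^{-c_\delta n}$ for large $C_\delta$. Then \eqref{eq:fail} is at most
\[
ye^{-y/2}e^{-c_\delta n}\le2e^{-y/4-c_\delta n}\le2e^{-\sqrt{c_\delta yn}}\le2\exp\Big(-\delta\sqrt{c_\delta N/128}\Big).
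\]
As $N\ge C_\delta d$, this is at most $\frac12d^{-10}$ for large $C_\delta$.
\end{proof}

\appendix
\section{Definitions and Lemmas}

\begin{definition}
An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. The sub-exponential norm of a random variable $Z$ is $\sup_{p\ge1}p^{-1}(\E|Z|^p)^{1/p}$.
\end{definition}

\begin{lemma}[{\citealp[Lemmas 5.2 and 5.4]{Ver}}]\label{lem:net}
The unit sphere of $\C^n$ has a $1/4$-net $\mathcal N$ with at most $9^{2n}$ points. Every Hermitian $Y$ satisfies $\|Y\|\le2\max_{\vu\in\mathcal N}|\vu^*Y\vu|$.
\end{lemma}

\begin{lemma}[{Bernstein's inequality; \citealp[Proposition 5.16]{Ver}}]\label{lem:bern}
There is an absolute constant $c>0$ such that independent real variables $Z_1,\ldots,Z_N$ of sub-exponential norm at most $L$ satisfy, for all $s>0$,
\[
\Prob\Big(\Big|\frac1N\sum_j(Z_j-\E Z_j)\Big|>Ls\Big)\le2e^{-cN\min\{s,s^2\}} .
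\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 3.2]{AMA}}]\label{lem:AMA}
Let $f$ be real analytic on $\R^n$, and let $(u_k)$ be a bounded sequence. Suppose that for some $c>0$ and all $k$,
\[
f(u_k)-f(u_{k+1})\ge c\|\nabla f(u_k)\|\|u_{k+1}-u_k\|,
\]
and that $f(u_{k+1})=f(u_k)$ implies $u_{k+1}=u_k$. Then $(u_k)$ converges.
\end{lemma}

\begin{lemma}[{Center-stable manifold; \citealp[Theorem III.7]{Shub}}]\label{lem:shub}
Let $\Phi:\R^n\to\R^n$ be smooth, with a fixed point $u$. Suppose that the derivative of $\Phi$ at $u$ is invertible and has an eigenvalue of modulus greater than one. Then $u$ has a neighborhood such that the points whose forward orbits remain in it lie in a $C^1$ submanifold of dimension less than $n$.
\end{lemma}

\end{document}
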